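\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\title{\LARGE\bfseries One Row at a Time:\\[2pt]
A Counting Proof That the Winner's Curse Protects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Developers of large language models (LLMs) often pick an incumbent on a
validation panel and later want to test an update on the same items. Chen
and Li showed that this reuse is safe. With iid binary rows and preassigned
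updates, the exact one-sided McNemar test keeps its level conditional on the
selected winner, whatever the dependence among candidates. Their proof
combines a conditional product law, two couplings, and the Harris--FKG
inequality. We prove the full theorem without these tools. Once all other
rows are fixed, either no repair in the remaining row lets a given parent
win, or every regression does. Summing the resulting inequality over rows
shows that the winner's repair count has a nonincreasing likelihood ratio
against the fair binomial, which bounds its upper tail. The argument has
three short steps and invokes no outside result.
\end{abstract}

\section{Introduction}

LLM post-training alternates between choosing a model and trying to improve
it. A team scores several parent checkpoints on a panel, keeps the best, and
trains a child from it. Before deployment, an audit compares the items that
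the child repairs with those on which it regresses. The parent's panel
scores have already been paid for, so a reused item costs half as much as a
fresh one.

Those scores also chose the parent, so the usual guarantee for a fixed pair
of models does not apply. \citet[Theorem~3.3]{chenli2026} proved that the
exact one-sided McNemar test nevertheless needs no correction. Their
explanation is that a repair is an item the parent got wrong, and such items
cannot help it win.

A proof has to deal with three obstacles. First, rival scores may have
different laws on repairs and on regressions. A rival that always agrees
with the child even reveals which of the two occurred, so the signs cannot
be flipped with the rivals held fixed. Second, the level of a test is a tail
probability involving all rows at once. Third, the null hypothesis is
composite. Chen and Li give each obstacle its own tool: a coupling of
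conditional row laws, a correlation inequality proved by induction, and a
coupling of binomials.

We remove the first and third obstacles by comparing probabilities in a
single row while the others stay fixed. Because the test sees only counts,
adding these comparisons removes the second. Our contributions are two-fold:
\begin{itemize}
\item \textbf{A counting proof at full strength.} We prove Chen and Li's
result (Theorem~\ref{thm:main}) under its original hypotheses, including
fresh pairs, ties, strict nulls, and arbitrary within-row dependence.
\item \textbf{Two refinements from the same steps.} Small changes give
likelihood-ratio domination at the true repair rate and validity for
dependent rows under a conditional null (Proposition~\ref{prop:refine}).
\end{itemize}
We fix the model in Section~\ref{sec:setup}, state the results in
Section~\ref{sec:method}, compare the two proofs in
Section~\ref{sec:compare}, and discuss scope in
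Section~\ref{sec:conclusion}. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Related Work}

Error control conditional on a selection event is the standard of selective
inference \citep{fithian2014}. The closest work is \citet{chenli2026}, whose
proof of Theorem~\ref{thm:main} is the only earlier one we know. The model
and the theorem are theirs. So is the observation, used in our first step,
that any regression row serves the parent at least as well as any repair
row. They pass from it to the theorem through association
\citep{harris1960,fkg1971}. Other recent work studies selection among
challengers \citep{hu2026} and adaptive reuse across rounds \citep{sun2026},
where the uncorrected test loses its guarantee.

Our techniques are classical. The second step is a weighted form of the
double count of \citet{sperner1928} behind the local LYM inequality. The
same leave-one-out identity for sums of indicators underlies the Stein--Chen
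method \citep{barbour1992}, which \citet{daly2012} connect to stochastic
orders. Comparing the two signs of one statistic given the others is also
how \citet{barber2020} analyze approximate knockoffs. The third step is the
familiar passage from likelihood-ratio order to tail order
\citep{shaked2007}; related monotonicity conditions appear in work on
uniformly conservative and selectively dominant $p$-values
\citep{zhao2019,sood2024}. Our contribution is the one-row inequality that
lets these devices replace association in the audit problem.

\section{Problem Formulation and Selection Leads}\label{sec:setup}

We use the model of \citet{chenli2026}. All probabilities are conditional on
the training information $\mathcal M$, which determines $K$ parents and a
potential child for each before any evaluation item is seen.

\subsection{Reused and fresh rows}

Item $i$ produces a row of correctness scores for the parents and children,
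\[
 Z_i=(P_{1i},\dots,P_{Ki},C_{1i},\dots,C_{Ki})\in\{0,1\}^{2K}.
\]
The rows $Z_1,\dots,Z_n$ are iid from an arbitrary law on this finite set.
The first $n_S$ form the selection panel, and the remaining $n-n_S\geq0$ are
fresh. Both sizes are fixed; Chen and Li's budget $B$ corresponds to
$n=(B+n_S)/2$. The winner $J$ is the smallest index $k$ maximizing
$\sum_{i\leq n_S}P_{ki}$, and the gain of update $k$ is
$\Delta_k=\E[C_{k1}-P_{k1}]$.

\subsection{Repairs, regressions, and leads}

Fix a candidate $j$, whether or not it wins, and put $X_i=C_{ji}-P_{ji}$.
Row $i$ is a \emph{repair} if $X_i=1$ and a \emph{regression} if $X_i=-1$.
Denote their probabilities by $q_+$ and $q_-$, so that $\Delta_j=q_+-q_-$.
Let $b$ and $c$ be the numbers of repairs and regressions among all $n$
rows, and let $M=b+c$. The \emph{lead} of $j$ over rival $k$ is
$L_k=\sum_{i\leq n_S}(P_{ji}-P_{ki})$. The winning event
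\[
 W=\{J=j\}=\{L_k>0\text{ for all }k<j,\ \ L_k\geq0\text{ for all }k>j\}
\]
is preserved by any change that lowers no lead.

\section{Exact Certification by Double Counting}\label{sec:method}

We recall the gate and its guarantee, and then record what else the counting
argument gives.

\subsection{Validity given the winner}

\begin{definition}[Exact one-sided McNemar gate
\citep{mcnemar1947,chenli2026}]\label{def:gate}
At level $\alpha\in(0,1)$, the gate accepts the counts $(b,c)$ when
\[
 p(b,c):=2^{-(b+c)}\sum_{r=b}^{b+c}\binom{b+c}{r}\leq\alpha.
\]
We write $A^H_\alpha=1$ when it accepts the counts of the winning candidate.
\end{definition}

\begin{theorem}[Selected-winner validity; Chen and Li]\label{thm:main}
If $\Delta_j\leq0$ and $\Pr(J=j\mid\mathcal M)>0$, then
\begin{equation}
 \Pr(A^H_\alpha=1\mid J=j,\mathcal M)\leq\alpha.
 \label{eq:main}
\end{equation}
In particular,
$\Pr(A^H_\alpha=1,\Delta_J\leq0\mid\mathcal M)
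\leq\alpha\Pr(\Delta_J\leq0\mid\mathcal M)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Given the other rows, parent $j$ is
no more likely to win with a repair in row $i$ than to win with a regression
there. Summing over $i$ gives $rf_r\leq(m-r+1)f_{r-1}$ for
$f_r=\Pr(W,M=m,b=r)$. The binomial coefficients $\binom mr$ satisfy this
recursion with equality. The sequence $f$ therefore puts no larger a share
of its mass in an upper tail than the fair binomial does.

\subsection{General gains and dependent rows}

The null hypothesis and the iid assumption enter the proof in one line, and
each can be relaxed there. Write $Z_{-i}$ for all rows except row $i$.

\begin{proposition}[Two refinements]\label{prop:refine}
Let $\Pr(J=j)>0$.
\begin{enumerate}
\item[(a)] Suppose $q_+,q_->0$, with $\Delta_j$ unrestricted, and put
$\theta=q_+/(q_++q_-)$. Whenever $\Pr(J=j,M=m)>0$, the ratio
\[
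 \frac{\Pr(b=r\mid J=j,M=m)}{\Pr\{\operatorname{Bin}(m,\theta)=r\}}
\]
is nonincreasing in $r\in\{0,\dots,m\}$.
\item[(b)] The bound \eqref{eq:main} holds for any joint law of the rows,
iid or not, under which $\E[X_i\mid Z_{-i}]\leq0$ almost surely for every
$i$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:refine} proves both parts. Part (a) shows that, given the
discordance count, selection can only shift the repair count downward, for
beneficial updates as well as harmful ones. Chen and Li remark that
dependent rows call for a stronger conditional assumption, and part (b)
supplies a sufficient one. Theorem~\ref{thm:main} relies on neither part.

\section{Comparison with the Association Proof}\label{sec:compare}

Table~\ref{tab:compare} matches each task in the original argument with its
replacement. The original draws on two auxiliary results of that paper,
independent-pair validity and product-measure association. The counting
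proof uses neither, and it yields the former as the case $K=1$ of
Equation~\eqref{eq:given-m}.

\begin{table}[htbp]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. Numbered results in the
middle column are those of \citet{chenli2026}. Both proofs use the same
comparison of leads.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
Task & Association proof & Counting proof\\
\midrule
Isolate the signs & Condition on every $P_{ji}+C_{ji}$ and factorize the
conditional law & Not needed\\
\addlinespace
Handle the rivals & Define a winner probability on the sign cube and prove
it monotone by coupling & Two cases for one row (Step~1)\\
\addlinespace
Cover strict nulls & A second coupling (Theorem~3.2) & Use $q_+\leq q_-$
within Step~1\\
\addlinespace
Combine the rows & Harris--FKG, by induction with total covariance
(Proposition~A.1) & Sum over $i$ (Step~2)\\
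\addlinespace
Bound the tail & Apply Bayes' formula and average out the conditioning &
Compare two averages and sum over $m$ (Step~3)\\
\bottomrule
\end{tabularx}
\end{table}

The saving has two sources. With the other rows fixed, the chance of winning
is either zero given a repair or one given a regression, so the rivals'
conditional laws never have to be compared. In addition, association covers
every increasing function of the signs, whereas at fixed $M$ the gate is a
threshold on one integer. For such a threshold it is enough to compare
adjacent counts.

\section{Discussion, Limitations, and Conclusion}\label{sec:conclusion}

The proof suggests a direct check for other selection rules: with the
remaining rows fixed, if some repair leads to selection, does every
regression? The answer is yes for top-$\ell$ shortlists with a fixed tie
order, for required winning margins, and for fixed nonnegative item weights
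in the selection score. The same three steps then bound the acceptance
probability of a null candidate given that it is selected.

The count is specific to gates that depend on $(b,c)$. Association remains
the more flexible tool for tests that weight items unequally. The
conditional null in Proposition~\ref{prop:refine}(b) is stronger than a
nonpositive mean gain when rows are dependent. We also retain binary scoring
and preassigned children; \citet[Appendix~A.8]{chenli2026} show that
validity can fail when selection uses another metric or when the panel
chooses the child. Their calibration, early-stopping, and empirical results
are outside our scope.

Within the original model, the protection given by the winner's curse
follows from an inequality about one row, added up over the rows.

\begingroup\small
\begin{thebibliography}{14}
\setlength{\itemsep}{2pt}

\bibitem[Barber et~al.(2020)]{barber2020}
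R.~F. Barber, E.~J. Cand\`es, and R.~J. Samworth.
Robust inference with knockoffs.
\emph{Annals of Statistics}, 48(3):1409--1431, 2020.

\bibitem[Barbour et~al.(1992)]{barbour1992}
A.~D. Barbour, L.~Holst, and S.~Janson.
\emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem[Chen and Li(2026)]{chenli2026}
Q.~Chen and B.~Li.
When the winner's curse protects: Exact update audits after LLM model
selection. arXiv:2611.41071, 2026.

\bibitem[Daly et~al.(2012)]{daly2012}
F.~Daly, C.~Lef\`evre, and S.~Utev.
Stein's method and stochastic orderings.
\emph{Advances in Applied Probability}, 44(2):343--372, 2012.

\bibitem[Fithian et~al.(2014)]{fithian2014}
W.~Fithian, D.~Sun, and J.~Taylor.
Optimal inference after model selection. arXiv:1410.2597, 2014.

\bibitem[Fortuin et~al.(1971)]{fkg1971}
C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre.
Correlation inequalities on some partially ordered sets.
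\emph{Communications in Mathematical Physics}, 22:89--103, 1971.

\bibitem[Harris(1960)]{harris1960}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem[Hu and Tang(2026)]{hu2026}
L.~Hu and Y.~Tang.
The winner's curse in LLM self-improvement loops: Selection noise, lock-in,
and acceptance rules. arXiv:2610.09239, 2026.

\bibitem[McNemar(1947)]{mcnemar1947}
Q.~McNemar.
Note on the sampling error of the difference between correlated proportions
or percentages. \emph{Psychometrika}, 12(2):153--157, 1947.

\bibitem[Shaked and Shanthikumar(2007)]{shaked2007}
M.~Shaked and J.~G. Shanthikumar.
\emph{Stochastic Orders}. Springer, 2007.

\bibitem[Sood(2024)]{sood2024}
A.~Sood.
Selective inference is easier with p-values. arXiv:2411.13764, 2024.

\bibitem[Sperner(1928)]{sperner1928}
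E.~Sperner.
Ein Satz \"uber Untermengen einer endlichen Menge.
\emph{Mathematische Zeitschrift}, 27:544--548, 1928.

\bibitem[Sun et~al.(2026)]{sun2026}
X.~Sun, Y.~Zeng, Z.~She, and X.~Wang.
Which self-improvements should we trust? Reliable self-improvement when
agents reuse their benchmarks. arXiv:2609.33180, 2026.

\bibitem[Zhao et~al.(2019)]{zhao2019}
Q.~Zhao, D.~S. Small, and W.~Su.
Multiple testing when many $p$-values are uniformly conservative, with
application to testing qualitative interaction in educational interventions.
\emph{Journal of the American Statistical Association},
114(527):1291--1304, 2019.

\end{thebibliography}
\endgroup

\clearpage
\appendix
\section{Notation and Complete Proofs}\label{app:proofs}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} from the definitions,
and Appendix~\ref{app:refine} proves Proposition~\ref{prop:refine}.
Conditioning on $\mathcal M$ is implicit.

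\begin{table}[htbp]
\centering\small
\caption{Notation for a fixed candidate $j$.}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$W$ & The event that parent $j$ wins.\\
$X_i;\ Z_{-i}$ & Child score minus parent score in row $i$; all other rows.\\
$q_+,q_-$ & Probabilities of a repair ($X_i=1$) and a regression ($X_i=-1$).\\
$b,c,M$ & Numbers of repairs and regressions, and their sum.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Validity given the winner}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$ with $\Delta_j\leq0$, that is, $q_+\leq q_-$.

\smallskip\noindent\emph{Step 1: one row.}
Fix all rows except row $i$. A repair has $P_{ji}=0$ and adds at most $0$ to
each lead of $j$. A regression has $P_{ji}=1$ and adds at least $0$. (A
fresh row adds $0$ in both cases.) So either no repair in row $i$ makes $j$
win, or every regression does. Therefore
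\begin{equation}
 \Pr(W,X_i=1\mid Z_{-i})\leq\Pr(W,X_i=-1\mid Z_{-i}).
 \label{eq:row}
\end{equation}
Indeed, in the first case the left side is zero. In the second, by
independence of the rows, the left side is at most $q_+$ and the right side
equals $q_-$.

\smallskip\noindent\emph{Step 2: sum over rows.}
Fix $m$ and put $f_r=\Pr(W,M=m,b=r)$. For $1\leq r\leq m$, let $E_i$ be the
event that the rows other than $i$ contain exactly $r-1$ repairs and $m-r$
regressions. Since $E_i$ depends only on $Z_{-i}$, \eqref{eq:row} gives
\begin{equation}
 rf_r=\sum_{i=1}^n\Pr(W,E_i,X_i=1)
 \leq\sum_{i=1}^n\Pr(W,E_i,X_i=-1)=(m-r+1)f_{r-1}.
 \label{eq:count}
\end{equation}
The first sum counts each outcome once for each of its $r$ repairs, and the
second once for each of its $m-r+1$ regressions.

\smallskip\noindent\emph{Step 3: compare tails.}
Dividing \eqref{eq:count} by $r\binom mr=(m-r+1)\binom m{r-1}$ shows that
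$f_r/\binom mr$ is nonincreasing in $r$. With weights $\binom mr$, its
average over $r\geq t$ is thus at most its average over all $r$:
\[
 \frac{\sum_{r=t}^m f_r}{\sum_{r=t}^m\binom mr}
 \leq\frac{\sum_{r=0}^m f_r}{2^m}
 \qquad(0\leq t\leq m).
\]
Take for $t$ the smallest repair count that the gate accepts when $M=m$.
Then $2^{-m}\sum_{r=t}^m\binom mr\leq\alpha$, so
\begin{equation}
 \Pr(A^H_\alpha=1,W,M=m)\leq\alpha\Pr(W,M=m).
 \label{eq:given-m}
\end{equation}
If no count is accepted, the left side is zero and \eqref{eq:given-m} still
holds. Summing over $m$ gives
$\Pr(A^H_\alpha=1,J=j)\leq\alpha\Pr(J=j)$. Divide by $\Pr(J=j)$ for the
first claim, and sum over all $j$ with $\Delta_j\leq0$ for the second.
\end{proof}

\subsection{General gains and dependent rows}\label{app:refine}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
(a) Whatever the sign of $\Delta_j$, the two cases in Step~1 give
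\[
 q_-\Pr(W,X_i=1\mid Z_{-i})\leq q_+\Pr(W,X_i=-1\mid Z_{-i}).
\]
Step~2 turns this into $q_-rf_r\leq q_+(m-r+1)f_{r-1}$. The positive numbers
$\pi_r=\binom mr\theta^r(1-\theta)^{m-r}$ satisfy the same relation with
equality, so $f_r/\pi_r$ is nonincreasing. Divide by $\Pr(W,M=m)$.

(b) In Step~1, replace $q_\pm$ by $\Pr(X_i=\pm1\mid Z_{-i})$. The hypothesis
says that the repair probability is at most the regression probability, so
\eqref{eq:row} holds. Steps~2 and~3 use nothing else about the law of the
rows.
\end{proof}

\end{document}
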